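\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\prev}{\mathbf{X}^{-1}}
\newcommand{\since}{\mathbin{\mathbf{S}}}
\newcommand{\always}{\mathbf{G}^{-1}}
\newcommand{\sometime}{\mathbf{F}^{-1}}
\newcommand{\countq}{\mathbf{N}}
\newcommand{\ourLTL}{\ensuremath{\mathit{PTLTL}^{FO}}}
\newcommand{\cmp}{\operatorname{cmp}}
\newcommand{\lcp}{\operatorname{lcp}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nm}[1]{\widetilde{#1}}
\newcommand{\pw}[2]{\langle #1,#2\rangle}

\title{A polynomial-space policy language for monitoring\\
partially observed transaction histories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A transaction log often records that an action took place without recording
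all of its parameters. Bauer, Gor\'e and Tiu proved that checking a fully
observed history against a policy in their first-order past-time logic is
\textsc{pspace}-complete. For histories with unknown parameters they obtained
decidability for linear integer arithmetic, through a translation of
exponential size. We extend their \textsc{pspace} theorem to such histories.
Deciding whether a policy, counting quantifiers included, holds for some or for
all values of the unknowns is \textsc{pspace}-complete, provided that unknown
integers are used only in linear arithmetic, unknown reals only in polynomial
arithmetic, and unknown strings only with concatenation, equality, prefix,
suffix, lexicographic order and regular membership. Any operations may be
applied to observed data, so long as ground terms and atoms can be evaluated in
polynomial space with results of polynomial size. The main new ingredient is a
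theorem on words: for any $n$ strings, however long, the outcomes of all
comparisons between products of at most $m$ of them are forced by a system of
word equations of size polynomial in $n$ and $m$. We also show that substring
tests on a single unknown make the existential problem \textsc{nexptime}-hard.
\end{abstract}

\section{Introduction}

The log of an online marketplace is seldom complete. A payment may be handled
by a third party who does not disclose the amount, an exchange rate may go
unrecorded, and the names of accounts or files may be blanked out before the
log reaches an auditor. One would still like to know whether the recorded
behaviour \emph{can} have complied with a policy, and whether it \emph{must}
have done so.

Bauer, Gor\'e and Tiu~\cite{bgt} proposed writing such policies in \ourLTL, a
past-time temporal logic with guarded quantifiers and interpreted functions and
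relations. Their main theorem says that checking a fully observed history is
\textsc{pspace}-complete when the interpreted symbols can be evaluated in
polynomial space. They also formalised the two questions above, as the
\emph{potential satisfiability} and \emph{adherence} problems. These are
undecidable if unknown integers may be multiplied. For linear integer
arithmetic, they are decided in~\cite{bgt} by unfolding the policy into a
constraint of exponential size. Applying known decision procedures to such an
unfolding places potential satisfiability in \textsc{nexptime} for integers,
and in \textsc{expspace} for reals~\cite{renegar} and for
strings~\cite{plandowski04,dgh}. We know of no better bounds in the literature.

We show that, for these three data types and the operations listed in
Definition~\ref{def:admissible}, polynomial space suffices. The algorithm rests
on two ideas:

\begin{description}
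\item[\normalfont\emph{Summaries in place of values:}] A policy may ask
  exponentially many questions about the unknowns, but each question is short
  and there are few unknowns. We guess a polynomial-size summary of a
  substitution, from which the answer to any one question can be recomputed
  when it is needed.
\item[\normalfont\emph{A few identities force all short comparisons:}] For
  numbers, known results supply the summary. For strings, we show that
  polynomially many auxiliary words can be chosen whose multiplication table
  and first letters force all equalities and mismatches between short products
  of the unknowns. The auxiliary words may be very long, but only their table
  is stored.
\end{description}

The results relate to earlier work as follows:
\begin{itemize}
\item Theorem~\ref{thm:main} contains the main theorem of~\cite{bgt}, and its
  extension to counting, as the case with no unknowns. It gives the exact
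  complexity of both partial observability problems of that paper, and it adds
  unknown reals and strings.
\item Theorem~\ref{thm:words}, on words, is the technical core and is new as
  far as we know. It extends Plandowski's polynomial-space
  bound~\cite{plandowski04} from explicitly given word equations to succinctly
  given systems of exponentially many short equations and inequations in
  polynomially many unknowns. By contrast, our treatment of integers and reals
  only adapts existing tools.
\item The choice of operations matters. Substring tests against observed
  patterns are harmless in explicit constraints, yet they make potential
  satisfiability \textsc{nexptime}-hard (Theorem~\ref{thm:factor}).
\end{itemize}

Section~\ref{sec:language} recalls the logic and fixes the operations allowed
on unknown data, and Section~\ref{sec:examples} illustrates them.
Section~\ref{sec:mc} states the main theorem and describes the algorithm.
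Section~\ref{sec:strings} presents the summaries for strings.
Section~\ref{sec:limits} looks at extensions that break the bound, and
Section~\ref{sec:conc} closes with related work. The proofs are collected in
the Appendix.

\section{The policy language and partially observed histories}
\label{sec:language}

We use the logic of~\cite{bgt} with its counting quantifier. Terms are built
from typed variables, constants and interpreted functions. Formulae are given by
\[
\psi ::= p(\vec t\,) \mid R(\vec t\,) \mid \psi\land\psi \mid \neg\psi \mid
\prev\psi \mid \psi\since\psi \mid \forall\vec x:p.\,\psi \mid
\countq x:\psi.\,\psi ,
\]
where $p$ is an uninterpreted predicate and $R$ an interpreted relation. In
$\countq x:\psi_1.\,\psi_2$ the scope of $x$ is $\psi_2$. Distinct quantifiers
bind distinct variables, and a \emph{policy} is a closed formula.

An \emph{event} is an atom $p(\vec c\,)$ whose parameters are constants. A
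\emph{history} $h$ is a nonempty finite list $h_1,\dots,h_{|h|}$ of finite sets
of events, called \emph{sessions}. With $t{\downarrow}$ denoting the value of a
ground term, the non-Boolean clauses of the semantics are
\[
\begin{array}{lcl}
(h,i)\models p(\vec t\,) &\text{iff}& p(\vec t{\downarrow})\in h_i,\\
(h,i)\models R(\vec t\,) &\text{iff}& R(\vec t{\downarrow})\text{ holds},\\
(h,i)\models \prev\psi &\text{iff}& i>1\text{ and }(h,i-1)\models\psi,\\
(h,i)\models \psi_1\since\psi_2 &\text{iff}& \psi_2\text{ holds at some }j\le i
  \text{ and }\psi_1\text{ at all }k\text{ with }j<k\le i,\\
(h,i)\models \forall\vec x:p.\,\psi &\text{iff}& (h,i)\models\psi[\vec x:=\vec c\,]
  \text{ for all }p(\vec c\,)\in h_i,\\
(h,i)\models \countq x:\psi_1.\,\psi_2 &\text{iff}& (h,i)\models\psi_2[x:=k],
  \text{ where }k=|\{j\le i:(h,j)\models\psi_1\}|.
\end{array}
\]
We write $h\models\psi$ for $(h,|h|)\models\psi$. The other connectives,
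$\exists$, $\sometime$ (``once'') and $\always$ (``so far'') are the usual
abbreviations.

Three types play a special role: the integers, the reals, and the strings over
a fixed finite ordered alphabet $\Sigma$ with at least two letters. Integer
constants are written in binary, real constants are fractions of integers, and
string constants are written out in full. There may be other types as well.

\begin{defn}
A \emph{partially observed history}, or \emph{po-history}, is a history in
which parameters of integer, real or string type may be \emph{unknowns}
$X,Y,\dots$. An unknown may occur several times. A po-history $h$
\emph{potentially satisfies} a policy $\psi$ if $h\sigma\models\psi$ for some
substitution $\sigma$ of values for the unknowns, and \emph{adheres} to $\psi$
if this holds for every $\sigma$. Real unknowns range over all of $\mathbb R$.
\end{defn}

\begin{defn}\label{def:admissible}
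A variable of $\psi$ is \emph{observed} in $h$ if it is bound by $\countq$, or
is bound by a guard $p$ at an argument place where no $p$-event of $h$ has an
unknown. A term is observed if all its variables are. The policy $\psi$ is
\emph{admissible} for $h$ if every application of an interpreted symbol that
has an unobserved argument is one of the following:
\begin{itemize}
\item on integers: $+$, $-$, $=$, $\le$, or $\times$ with one argument observed;
\item on reals: $+$, $-$, $\times$, $=$ or $\le$;
\item on strings: concatenation, $=$, $\mathit{prefix}$, $\mathit{suffix}$,
  lexicographic order, or membership in the language of a nondeterministic
  finite automaton written out in $\psi$.
\end{itemize}
\end{defn}

If $h$ has no unknowns, then every policy is admissible. Policies over linear
integer arithmetic are admissible for every $h$.

We say that the interpreted symbols are \emph{in \textsc{pspace}} if ground
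terms and ground interpreted atoms can be evaluated in polynomial space, and
the value of a ground term is a constant of size polynomial in that of the
term. This is how we read the corresponding hypothesis in~\cite{bgt}, whose
algorithm evaluates such terms. The operations listed above meet it, since
terms are written as trees.

\section{Some example policies}
\label{sec:examples}

\textbf{Undisclosed payments.} Let $\varphi$ be
$\forall(x,v):\mathit{win}.\ \exists(y,u):\mathit{pay}.\ x=y\land v\le u$.
The policy
\[
\countq k:\varphi.\ \countq l:\top.\ 9l\le 10k
\]
requires the winning bids to be paid in full in at least nine sessions out of
ten. It remains admissible when bids and payments are unknown integers.

\textbf{Unrecorded exchange rates.} Suppose that payments are made in a foreign
currency. Then
\[
\always\,\forall(x,v):\mathit{win}.\ \exists(y,u):\mathit{pay}.\
\exists r:\mathit{rate}.\ x=y\land v\le u\times r
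\]
is admissible even if both the amounts and the rates are unknown reals.

\textbf{Redacted strings.} The policy
\[
\always\,\forall f:\mathit{open}.\ \sometime\exists u:\mathit{login}.\
\mathit{prefix}(\texttt{/home/}\cdot u\cdot\texttt{/},\,f)
\]
confines file access to the directories of users who have logged in. It is
admissible when user names and file names are unknown. So is the following
policy, which forbids sending a message assembled from $k$ strings read earlier:
\[
\always\,\forall z:\mathit{send}.\ \neg\,\sometime\exists x_k:\mathit{read}.\
\cdots\ \sometime\exists x_1:\mathit{read}.\ z=x_1\cdots x_k .
\]
Unfolding it can produce exponentially many different word inequations.

\section{Model checking with unknown parameters}
\label{sec:mc}

Fix a po-history $h$ and a policy $\psi$ admissible for it, and assume that the
interpreted symbols are in \textsc{pspace}. A \emph{binding} gives each
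variable of $\psi$ a parameter of $h$ or a number in $\{0,\dots,|h|\}$. It must
respect types and give constants to observed variables. Consider the
interpreted atoms of $\psi$, together with the equations $t=u$ in which $t$ is
an argument of an uninterpreted atom of $\psi$ and $u$ is a parameter of $h$ of
the same type. A \emph{test} is obtained from one of these by applying a
binding and replacing the maximal observed subterms by their values.

There are at most exponentially many tests. Each has polynomial size, and they
can be listed in polynomial space. By admissibility, a test is either ground,
or contains unknowns of just one type and only the operations listed for that
type. The recursive algorithm of~\cite{bgt} depends on a substitution only
through the tests:

\begin{lem}\label{lem:eval}
There is a polynomial-space algorithm that decides $h\sigma\models\psi$ when
given $h$, $\psi$ and an oracle for the truth values of the tests under
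$\sigma$.
\end{lem}

\begin{thm}\label{thm:main}
Assume that the interpreted symbols are in \textsc{pspace}. Given a po-history
$h$ and a policy $\psi$ admissible for $h$, it is \textsc{pspace}-complete to
decide whether $h$ potentially satisfies $\psi$, and also whether $h$ adheres
to $\psi$.
\end{thm}

The algorithm guesses a summary of $\sigma$ for each type, and uses it to
simulate the oracle. For the integers the summary is a substitution with small
values. For the reals it is an index into a list of sign vectors, using the
following result of Renegar.

\begin{fact}[{\cite[Proposition 4.1]{renegar}; see \cite[Theorem 1]{kp}}]
\label{fact:real}
Let $f_1,\dots,f_s\in\mathbb Z[X_1,\dots,X_k]$ have degree at most $d$ and
coefficients of at most $L$ bits. They take $(sd)^{O(k)}$ different sign
vectors on $\mathbb R^k$. Given the polynomials in dense representation, these
vectors can be listed in work space $(\log L)(k\log(sd))^{O(1)}$.
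\end{fact}

For strings the summary is a \emph{string constraint}. By this we mean a
Boolean combination of equations between concatenations of letters and
variables, and of conditions $X\in L$ with $L$ given by a nondeterministic
finite automaton.

\begin{fact}[{\cite{plandowski04}; \cite[Theorem 4]{dgh}}]\label{fact:string}
Satisfiability of string constraints is in \textsc{pspace}.
\end{fact}

\section{Short summaries of long strings}
\label{sec:strings}

For words $x$ and $y$, let $\cmp(x,y)$ be the pair of letters that follow their
longest common prefix, with $\bot$ standing for the end of a word. For
instance, $\cmp(aba,abb)=(a,b)$ and $\cmp(ab,a)=(b,\bot)$. This pair determines
equality, the prefix relation and lexicographic order.

\begin{defn}
Let $D\subseteq\Sigma^*$ contain the empty word $\eps$. A map
$\theta:D\to\Sigma^*$ is \emph{multiplicative} if
$\theta(xy)=\theta(x)\theta(y)$ whenever $x,y,xy\in D$. It is \emph{faithful}
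if, in addition, $\theta(x)$ begins with the first letter of $x$ for every
nonempty $x\in D$.
\end{defn}

\begin{thm}\label{thm:words}
For every set $S$ of $n$ nonempty words and every $m\ge1$, there is a set
$D\supseteq S\cup\{\eps\}$ of $(n+m)^{O(1)}$ words such that every faithful map
$\theta$ on $D$ satisfies
\[
\cmp\bigl(\theta(x_1)\cdots\theta(x_k),\ \theta(y_1)\cdots\theta(y_l)\bigr)
=\cmp(x_1\cdots x_k,\ y_1\cdots y_l)
\]
for all $0\le k,l\le m$ and all $x_1,\dots,x_k,y_1,\dots,y_l\in S$. The bound
on $|D|$ does not depend on the lengths of the words in $S$.
\end{thm}

Here is the idea for equalities. An equality between two products splits into
identities $z=o\,t\,o'$, where $z\in S$, the word $t$ is a product of shorter
members of $S$, and $o,o'$ are overlaps between members of $S$. Suppose we
store one such identity $z=o\,c\,o'$ for each triple $(z,o,o')$. Any other one
then reduces to $t=c$, which involves only shorter words, so induction applies.
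However, there can be exponentially many overlaps. We show that they fall into
polynomially many periodic families, and that it is enough to store identities
whose overlaps have approximately the right lengths. A second induction then
deals with mismatches.

The conditions defining a faithful map are word equations, which gives the
summary we need.

\begin{lem}\label{lem:summary}
Let $\sigma$ assign strings to $k$ unknowns, let $m\ge1$, and let $\mathcal A$
be a list of automata. There is a string constraint $\Phi$, of size polynomial
in $k$, $m$ and the size of $\mathcal A$, such that
\begin{enumerate}
\item $\sigma$ extends to a solution of $\Phi$, and
\item every solution of $\Phi$ agrees with $\sigma$ on every string test in
  these unknowns whose automaton, if any, is in $\mathcal A$ and whose
  arguments are concatenations of at most $m$ letters and unknowns.
\end{enumerate}
\end{lem}

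The algorithm does not have to construct $\Phi$. It guesses a satisfiable
constraint, and rejects if it ever meets a test that the constraint leaves
undecided. Nothing in this is specific to temporal logic. The same procedure
solves, in polynomial space, any system of word equations and inequations of
polynomial length in polynomially many unknowns, when the members of the system
are listed by a polynomial-space machine.

\section{Extending the operations on unknown data}
\label{sec:limits}

One might suspect that Theorem~\ref{thm:main} holds whenever explicit Boolean
combinations of tests can be solved in polynomial space. This is false unless
\textsc{pspace} equals \textsc{nexptime}. Let $\mathit{factor}(x,z)$ say that
$x$ occurs contiguously in $z$. If $x$ is observed, then each resulting test is
a regular constraint with a small automaton, so Fact~\ref{fact:string} applies
to explicit combinations of such tests.

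\begin{thm}\label{thm:factor}
Let $|\Sigma|\ge3$. If atoms $\mathit{factor}(x,z)$ with $x$ observed are added
to the admissible operations, then potential satisfiability is
\textsc{nexptime}-hard, even for histories with one session and one unknown.
\end{thm}

Other extensions lose decidability. This was shown in~\cite{bgt} for products
of unknown integers. Two recent preprints~\cite{len1,len2} prove that word
equations with length constraints are undecidable. Any such system becomes an
instance of potential satisfiability, with one event per unknown, if the
lengths of unknown strings may be compared.

Finally, the polynomial-time bound of~\cite{bgt} for fixed policies does not
extend to po-histories unless \textsc{p} equals \textsc{np}. As is familiar
from incomplete databases~\cite{akg}, one can take the vertices of a graph as
unknowns and express 3-colourability by
$\forall(x,y):\mathit{edge}.\ x\ne y\land 1\le x\le3\land 1\le y\le 3$.

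\section{Conclusions and related work}
\label{sec:conc}

For admissible policies, monitoring with unknown integers, reals and strings is
\textsc{pspace}-complete, as is monitoring with complete information. Our
polynomials are large, and we make no claim about practical running times.

The closest work is that of Bauer, Gor\'e and Tiu~\cite{bgt}, to whom the
logic, the two problems, the recursive evaluator and the \textsc{pspace} lower
bound are due. \textsc{pspace}-completeness is also known for checking freeze
LTL and TPTL on fully specified data words~\cite{dls,flq}. Monitors for
incomplete logs have been built on residual policies~\cite{gjd} and on
three-valued semantics~\cite{bkz}. In database terms, potential satisfiability
and adherence ask for possible and certain answers over marked
nulls~\cite{akg}. Numerical nulls are studied in~\cite{clp}.

Plandowski~\cite{plandowski04} placed word equations in \textsc{pspace}.
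Diekert, Guti\'errez and Hagenah~\cite{dgh} treat regular constraints, and
Je\.z~\cite{jez} reduced the space to nondeterministic linear. These bounds are
in the total size of the system, which is exponential in our setting. Every
system of word equations is equivalent to a finite subsystem~\cite{al}, and
bounds on certain independent systems are given in~\cite{saarela}.
Theorem~\ref{thm:words} is of a different kind: its equations depend on the
chosen solution, use auxiliary variables, and also force inequations.

Several ingredients of its proof are borrowed. Grouping overlaps into
arithmetic progressions by the theorem of Fine and Wilf~\cite{fw}, and
eliminating the longest word first, are techniques from algorithms for
compressed strings~\cite{plandowski94,krs}. Lemma~\ref{lem:cone} is the
standard argument behind small solutions of integer programs~\cite{gs}, and our
use of it is in the spirit of Frank and Tardos~\cite{ft}.
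Lemma~\ref{lem:weights}(a) is a variant of a lemma of Goemans reported by
Radzik~\cite{radzik}.

\appendix
\section{Detailed proofs}

We first prove Theorem~\ref{thm:words}, and return to policies in
Section~\ref{app:policies}.

\subsection{Lengths}

\begin{lem}\label{lem:cone}
Let $x\in\mathbb Z^d$ and $W\ge1$, and call $c\in\mathbb Z^d$ \emph{short} if
$\|c\|_1\le W$. There are positive reals $\rho_1,\dots,\rho_d$ and vectors
$r_1,\dots,r_d\in\mathbb Z^d$ with $\|r_i\|_\infty\le W^{d-1}$ such that
$x=\sum_i\rho_ir_i$, and every short $c$ with $c\cdot x\ge0$ has
$c\cdot r_i\ge0$ for all $i$. In particular, a short $c$ with $c\cdot x=0$ has
$c\cdot r_i=0$ for all $i$.
\end{lem}

\begin{proof}
Consider the cone defined by the inequalities $c\cdot y\ge0$, for all short $c$
with $c\cdot x\ge0$. It contains $x$. It lies in an orthant, since unit vectors
are short, so it is generated by its extreme rays. By Carath\'eodory's theorem,
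$x$ is a positive combination of at most $d$ of these. Each extreme ray is cut
out by $d-1$ independent equations $c\cdot y=0$ with $c$ short. By Cramer's
rule it is spanned by a vector of minors, each of absolute value at most
$W^{d-1}$. Add zero vectors if fewer than $d$ rays are used.
\end{proof}

Fix $m$ and $S=\{s_1,\dots,s_n\}$ with $1\le|s_1|\le\dots\le|s_n|$. The word
\emph{few} will mean ``at most a fixed polynomial in $n+m$''. A \emph{chain} is
a possibly empty list of at most $m$ members of $S$; it also stands for its
concatenation.

The \emph{weight} of an integer $v$ is the least $\|c\|_1$ over
$c\in\mathbb Z^n$ with $v=\sum_ic_i|s_i|$, and is infinite if there is no such
$c$. The weight of $v\pm v'$ is at most the sum of the weights of $v$ and $v'$.
The weight of a word is that of its length. Put
\[
B_j=2m\cdot16^{\,n-j}\quad(0\le j\le n),\qquad B=3B_0,\qquad M=n(12B)^n .
\]
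Note that $\log M$ is polynomial in $n+m$. An integer is \emph{moderate} if it
is nonnegative and has weight at most $4B$.

\begin{lem}\label{lem:weights}
\begin{enumerate}
\item[(a)] Only few of the intervals $I_e=[(3/2)^e,(3/2)^{e+1})$,
  $e\in\mathbb N$, contain a moderate integer.
\item[(b)] For each integer $p\ge1$ there are $\mu_0,\dots,\mu_n\in\mathbb N$
  and maps $\nu_0,\dots,\nu_n$ from the moderate multiples of $p$ to
  $\{0,\dots,M\}$ such that $v/p=\sum_i\nu_i(v)\mu_i$, and
  $\nu_i(v+v')=\nu_i(v)+\nu_i(v')$ whenever all three values are defined.
\end{enumerate}
\end{lem}

\begin{proof}
Apply Lemma~\ref{lem:cone} to $x=(|s_1|,\dots,|s_n|)$ and $W=12B$. For a
moderate $v=c\cdot x$ with $\|c\|_1\le4B$, and for $1\le i\le n$, put
$\nu_i(v)=c\cdot r_i\in\{0,\dots,W^n\}$. A signed sum of at most three such
vectors $c$ is short. So the last sentence of that lemma shows that $\nu_i$ is
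well defined and additive. Also $v=\sum_{i\ge1}\rho_i\nu_i(v)$.

If $v>0$ and $\rho_i$ is largest among the indices with $\nu_i(v)>0$, then
$\rho_i\le v\le M\rho_i$. These $n$ ranges meet $O(n\log M)$ intervals $I_e$,
which proves~(a). For~(b), let $\mu_i=\lfloor\rho_i/p\rfloor$ for $i\ge1$, let
$\mu_0=1$, and let $\nu_0(v)=v/p-\sum_{i\ge1}\mu_i\nu_i(v)$. This map is
additive and takes integer values between $0$ and $nW^n=M$.
\end{proof}

We fix these numbers and maps for each $p$. For a word $\pi$ of length $p$ we
write $\pi_i=\pi^{\mu_i}$, so that
\begin{equation}\label{eq:power}
\pi^{v/p}=\pi_0^{\nu_0(v)}\cdots\pi_n^{\nu_n(v)}
\end{equation}
for every moderate multiple $v$ of $p$.

\subsection{Overlaps and progressions}

The positions $0,\dots,|z|$ of a word $z$ lie between its letters, and
$z[a..b]$ is the factor between positions $a\le b$. If a nonempty word has
least period $p$, its prefix and suffix of length $p$ are its \emph{left root}
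and \emph{right root}. Both are primitive, that is, not proper powers. We use
the theorem of Fine and Wilf~\cite{fw} in this form: a word with periods $p$
and $p'$ and length at least $p+p'$ has period $\gcd(p,p')$.

An \emph{overlap} is a word that is a prefix of some $s_i$ and a suffix of some
$s_k$. Thus $\eps$ and the members of $S$ are overlaps, and so is any word that
is both a prefix of an overlap and a suffix of an overlap. An overlap is
\emph{light} if its weight is at most $B$.

For each triple $(i,k,e)$, the words that are prefixes of $s_i$, are suffixes
of $s_k$ and have length in $I_e$ form a \emph{family}. The set $\{\eps\}$ is
also a family. Every overlap is in some family. We only consider families with
a light member, and by Lemma~\ref{lem:weights}(a) there are few of these.

\begin{lem}\label{lem:family}
Let $F$ be a family with at least two members. All its members have the same
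least period $p$, left root $\alpha$ and right root $\gamma$. If $o,o'\in F$
and $|o|\le|o'|$, then $o'=\alpha^ko=o\gamma^k$ for some $k$. If a multiple of
$p$ letters is deleted from either end of a member, and the result is at least
as long as some member, then the result is in $F$.
\end{lem}

\begin{proof}
Let the lengths lie in $I_e=[L,3L/2)$, let $w$ be the longest member, and let
$p$ be its least period. Any other member $o$ is a prefix and a suffix of $w$,
so $|w|-|o|$ is a period of $w$ less than $L/2$. Hence $p<L/2$, and by Fine and
Wilf $p$ divides $|w|-|o|$. Since $|o|>2p$, a period of $o$ less than $p$
would, again by Fine and Wilf, make the left root of $w$ a proper power. This
proves the first two assertions. For the last, the result is a prefix and a
suffix of the given member, and its length lies in $I_e$.
\end{proof}

A \emph{progression} in $z$ with \emph{root} $\pi$, where $\pi$ is primitive,
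is a nonempty set $P$ of positions such that $z[a..a']$ is a power of $\pi$ for
all $a<a'$ in $P$. A singleton is a progression with any root.

\begin{lem}\label{lem:prog}
Let $P$ and $Q$ be progressions in $z$ with roots $\pi$ and $\pi'$. Then one of
the following holds.
\begin{enumerate}
\item[(i)] There is a set of at most three pairs $(a^*,b^*)\in P\times Q$ such
  that each $(a,b)\in P\times Q$ with $a\le b$ has $a\le a^*\le b^*\le b$ for
  one of them.
\item[(ii)] $|\pi|=|\pi'|$, and the intervals $[\min P,\max P]$ and
  $[\min Q,\max Q]$ share a subinterval of length at least $|\pi|$.
\end{enumerate}
\end{lem}

\begin{proof}
Consider the inclusion-minimal intervals $[a,b]$ with $a\in P$, $b\in Q$ and
$a\le b$. They are pairwise disjoint, because a nonempty intersection of two of
them is an interval of the same form. If there are at most three, then (i)
holds. Otherwise take four, with
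$a_1\le b_1<a_2\le b_2<a_3\le b_3<a_4\le b_4$. The interval $[b_1,a_4]$ lies in
both intervals in~(ii), and contains $[a_2,a_4]$ and $[b_1,b_3]$. So
$z[b_1..a_4]$ has periods $|\pi|$ and $|\pi'|$, and contains $\pi^2$ and
$\pi'^2$. It therefore has period $\gcd(|\pi|,|\pi'|)$, and primitivity gives
$|\pi|=|\pi'|$.
\end{proof}

\subsection{Preserving equalities}

For a chain $t$, let $\theta(t)$ be the product of the images of its members.

\begin{lem}\label{lem:equal}
There is a set $D\supseteq S\cup\{\eps\}$ of few words such that every
multiplicative map $\theta$ on $D$ satisfies $\theta(u)=\theta(u')$ whenever
the chains $u$ and $u'$ have the same concatenation.
\end{lem}

\begin{proof}
We build $D$ from $S\cup\{\eps\}$ by \emph{recording} few true identities. Each
side of such an identity is a product of few powers $x^k$ with $k\le M$. To
record it, we add to $D$ the words $x$, their repeated squares up to exponent
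$M$, and the partial products that arise when each side is multiplied out from
these. This adds few words. Afterwards, for every multiplicative $\theta$, the
identity remains true when each $x$ is replaced by $\theta(x)$. A word $\pi_i$
always counts as a single $x$, however large $\mu_i$ is. Below, $\theta$ is any
multiplicative map on the final set $D$; none of our choices depends on it.
Note that $\theta(\eps)=\eps$.

\medskip\noindent\emph{Step 1: an image for every light overlap.}
Call two nonempty light overlaps \emph{similar} if they have the same left root
and their lengths are congruent modulo its length. Similar words also have the
same right root. The light members of a family other than $\{\eps\}$ are
similar, so there are few similarity classes. For each class, with shortest
member $o_0$, left root $\alpha$ and right root $\gamma$, record
\[
\alpha_i\alpha_k=\alpha_k\alpha_i,\qquad
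\gamma_i\gamma_k=\gamma_k\gamma_i,\qquad
\alpha_io_0=o_0\gamma_i\qquad(0\le i,k\le n).
\]
For $\pi\in\{\alpha,\gamma\}$ write
$\pw{\pi}{v}=\prod_i\theta(\pi_i)^{\nu_i(v)}$. For $o$ in the class define
\[
\nm o=\pw{\alpha}{|o|-|o_0|}\,\theta(o_0),
\]
and let $\nm\eps=\eps$. The recorded identities give
\begin{equation}\label{eq:conj}
\pw{\alpha}{v}\,\nm o=\nm o\,\pw{\gamma}{v}
\end{equation}
for every moderate multiple $v$ of $|\alpha|$. If $o_1$ and $o_2$ are in the
class and $v=|o_2|-|o_1|\ge0$, then additivity of the $\nu_i$ also gives
\begin{equation}\label{eq:shift}
\nm o_2=\pw{\alpha}{v}\,\nm o_1=\nm o_1\,\pw{\gamma}{v}.
\end{equation}
To \emph{pin} a nonempty light overlap $o$ is to record
$o=\bigl(\prod_i\alpha_i^{\nu_i(|o|-|o_0|)}\bigr)o_0$, which is true
by~\eqref{eq:power}. Then $\nm o=\theta(o)$. The empty word needs no pinning.

The \emph{hosts} are the members of $S$ and, for each family and each
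$0\le j\le n$, the longest member of weight at most $B_j$, if there is one.
There are few hosts, and we pin them all.

A \emph{$j$-relation} is a true identity $z=o\,t\,o'$ in which $z$ is a host,
$o$ and $o'$ are overlaps of weight at most $B_j$, and $t$ is a chain over
$\{s_1,\dots,s_j\}$. An identity of this shape with light $o,o'$ is
\emph{preserved} if $\nm z=\nm o\,\theta(t)\,\nm{o'}$. Its \emph{span} is the
pair $(a,b)=(|o|,|z|-|o'|)$. We shall arrange that all $j$-relations are
preserved.

\medskip\noindent\emph{Step 2: representatives.}
Fix $j$, a host $z$, and families $F,F'$. Their \emph{group} consists of the
$j$-relations $z=o\,t\,o'$ with $o\in F$ and $o'\in F'$. There are few groups.
For a nonempty group, let $P$ and $Q$ be the sets of first and second
components of its spans. By Lemma~\ref{lem:family} these are progressions in
$z$. Unless they are singletons, their roots are the right root of $F$ and the
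left root of $F'$.

Let $\Delta=|s_j|$, or $\Delta=1$ if $j=0$. Every span has
$0\le b-a\le m\Delta$. The \emph{box} of a span is
$(\lfloor a/\Delta\rfloor,\lfloor b/\Delta\rfloor)$. We give each relation in
the group a \emph{normal form}, in such a way that the normal forms occupy few
boxes.

If case~(i) of Lemma~\ref{lem:prog} holds, each relation is its own normal
form. We have $a\in[a^*-m\Delta,a^*]$ and $b\in[b^*,b^*+m\Delta]$ for one of
three pairs, so at most $3(m+1)^2$ boxes occur.

Otherwise case~(ii) holds. Then $z[0..\max P]\in F$ and $z[\min Q..|z|]\in F'$
have the same least period $p$, and share at least $p$ letters of $z$. So $z$
has least period $p$, its left root $\alpha$ is that of $F$, and its right root
$\gamma$ is that of $F'$. Given a relation $z=o\,t\,o'$ with span $(a,b)$, let
\[
v=\min(a-\min P,\ b-\min Q).
\]
This is a multiple of $p$ of weight at most $2B_j$. Sliding $t$ left by $v$
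letters gives a true identity $z=o_1\,t\,o_1'$, which we take as the normal
form. By Lemma~\ref{lem:family}, $o_1\in F$ and $o_1'\in F'$. The new span
starts at $\min P$ or ends at $\min Q$, so at most $2(m+1)$ boxes occur. If the
normal form is preserved, then \eqref{eq:conj} and~\eqref{eq:shift} give
\[
\nm z\,\pw{\gamma}{v}=\pw{\alpha}{v}\,\nm z
=\pw{\alpha}{v}\,\nm o_1\,\theta(t)\,\nm{o_1'}
=\nm o\,\theta(t)\,\nm{o'}\,\pw{\gamma}{v}.
\]
Cancelling the last factor shows that the original relation is preserved.

In both cases the two overlaps of a normal form lie in $F$ and $F'$ and have
weight at most $3B_j$. Each is no longer than the longest member of weight at
most $B_j$ of its family. For each group and each occupied box, choose one
normal form as \emph{representative}, pin its two overlaps, and record it.
Representatives are then preserved. This completes the construction of $D$.

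\medskip\noindent\emph{Step 3: all $j$-relations are preserved.}
We use the following observation. Suppose a word is factorised in two ways into
nonempty overlaps. The cuts of the two factorisations together divide it into
\emph{segments}. Each segment is a prefix of some factor and a suffix of some
factor, so it is an overlap. If a factor $x$ consists of segments
$g_1,\dots,g_k$, then $g_2,\dots,g_{k-1}$ are whole factors of the other
factorisation, and none is its first or last factor. If all factors and
segments are light and
\begin{equation}\label{eq:seg}
\nm x=\nm g_1\cdots\nm g_k
\end{equation}
holds for each factor $x$, then the two factorisations have the same product of
images. Equation~\eqref{eq:seg} is trivial for $k=1$.

We argue by induction on $j$. It suffices to treat a normal form
$z=o\,t\,o'$. Let $z=o_*\,t_*\,o_*'$ be the representative of its group and
box. If $j=0$, both chains are empty and the spans coincide, so there is
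nothing to prove. For $j\ge1$, apply the observation to these two
factorisations of $z$, omitting empty factors. Every cut has weight at most
$6B_j+m\le7B_j$, so every segment has weight at most $14B_j\le B_{j-1}$. We
verify~\eqref{eq:seg} for a factor $x$ with $k\ge2$.

Suppose $x$ is a member of $t$ or $t_*$. Then $g_2,\dots,g_{k-1}$ are members
of the other chain and are shorter than $x$, so they lie in
$\{s_1,\dots,s_{j-1}\}$. Hence $x=g_1(g_2\cdots g_{k-1})g_k$ is a
$(j-1)$-relation, and the induction hypothesis gives~\eqref{eq:seg}.

Suppose $x$ is one of $o$ and $o_*$. These lie in the same family $F$, so both
are nonempty and $g_1$ is the other one. The boxes agree, so $v=|x|-|g_1|$ is
less than $|s_j|$. Again $g_2,\dots,g_{k-1}$ lie in $\{s_1,\dots,s_{j-1}\}$.
Let $w$ be the longest member of $F$ of weight at most $B_j$. It is a host, and
$x$ is a suffix of it. Let $g$ be $w$ with its last $v$ letters deleted. Then
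$g\in F$ by Lemma~\ref{lem:family}, and $g$ has weight at most $7B_j$. So
$w=g(g_2\cdots g_{k-1})g_k$ is a $(j-1)$-relation, and
$\nm w=\nm g\,\nm g_2\cdots\nm g_k$ by induction. With $\gamma$ the right root
of $F$, equation~\eqref{eq:shift} gives $\nm w=\nm g\,\pw{\gamma}{v}$ and
$\nm x=\nm g_1\pw{\gamma}{v}$. Therefore
$\pw{\gamma}{v}=\nm g_2\cdots\nm g_k$, and~\eqref{eq:seg} follows. The case in
which $x$ is $o'$ or $o_*'$ is the mirror image, using the left root of $F'$.

We conclude that
$\nm o\,\theta(t)\,\nm{o'}=\nm o_*\,\theta(t_*)\,\nm{o_*'}=\nm z$, which
finishes the induction.

Finally, apply the observation to two chains $u,u'$ with the same
concatenation. The segments have weight at most $2m=B_n$, so each factor with at
least two segments gives an $n$-relation. Thus~\eqref{eq:seg} holds, and
$\theta(u)=\theta(u')$.
\end{proof}

\subsection{Preserving comparisons}

\noindent\textbf{Theorem~\ref{thm:words}.}
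\emph{There is a set $D\supseteq S\cup\{\eps\}$ of few words such that
$\cmp(\theta(u),\theta(u'))=\cmp(u,u')$ for every faithful map $\theta$ on $D$
and all chains $u,u'$.}

\begin{proof}
Write $\lcp(x,y)$ for the length of the longest common prefix. We use two
rules. Deleting a common prefix of $x$ and $y$ does not change $\cmp(x,y)$. If
a component of $\cmp(x,y)$ is a letter, then extending the corresponding word
to the right does not change $\cmp(x,y)$.

\medskip\noindent\emph{Step 1: anchors.}
Let $z=s_j$ and let $F$ be a family. A \emph{path} for $z$ and $F$ is a pair
$(o,t)$ in which $o\in F$ has weight at most $B_j$, $t$ is a chain, and $ot$ is
a proper prefix of $z$. The members of $t$ are then among $s_1,\dots,s_{j-1}$.
If $t$ is $t_1,\dots,t_k$, the \emph{cuts} of the path are the positions
$|ot_1\cdots t_i|$ for $0\le i\le k$. They have weight at most $2B_j$.

Whenever a path exists we choose two. The \emph{far path} $(o^+,t^+)$ maximises
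$|ot|$. The \emph{near path} $(o^-,t^-)$ minimises $|o|$ and, subject to that,
maximises $|ot|$. The cuts of the chosen paths, over all $F$, are the
\emph{anchors} of $z$. There are few anchors.

\medskip\noindent\emph{Step 2: marked positions.}
For every $z\in S$ we mark positions as follows.
\begin{enumerate}
\item[(a)] Mark $0$, $|z|$ and the anchors in $z$.
\item[(b)] Mark $|o|$ in $z$ for each light overlap $o$ that is a prefix of $z$.
\item[(c)] For each anchor $a$ of $z$, each $y\in S$ and each family $F$, let
  $Q$ be the set of positions $q\le a$ such that $z[q..a]$ is a light member of
  $F$ and a prefix of $y$. For $q\in Q$ let $\ell(q)=\lcp(z[q..|z|],y)$. Mark
  $q+\ell(q)$ in $z$, and mark $\ell(q)$ in $y$.
\end{enumerate}
We claim that the marked positions of each word form a union of few
progressions, within each of which all differences have weight at most $2B$.
For~(a) use singletons. For~(b) use one progression per family, by
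Lemma~\ref{lem:family}.

For~(c) we may assume $|Q|\ge2$. Let $\alpha$ be the left root of $F$, and let
$\alpha^\omega$ be its infinite repetition. Then $Q$ is a progression with root
$\alpha$, and its differences have weight at most $2B$. Hence
$b=q+\lcp(z[q..|z|],\alpha^\omega)$ is the same for all $q\in Q$. With
$L=\lcp(y,\alpha^\omega)$, we have $\ell(q)=\min(L,b-q)$ unless $q=b-L$. The
values $q<b-L$ mark the single position $L$ in $y$, and the positions $q+L$ in
$z$. The latter form a progression, since $z[\min Q..b]$ is a prefix of
$\alpha^\omega$. The values $q>b-L$ mark the single position $b$ in $z$, and
the positions $b-q$ in $y$. The latter form a progression, since $y[0..L]$ is a
prefix of $\alpha^\omega$. The value $q=b-L$ adds two singletons. This proves
the claim.

\medskip\noindent\emph{Step 3: the set $D$.}
A \emph{piece} is a factor $z[a..b]$ of some $z\in S$ with $a$ and $b$ marked.
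Members of $S$ and light overlaps are pieces. Consider the pieces with $a\in P$
and $b\in Q$, for two of the progressions above with roots $\pi$ and $\pi'$.

In case~(i) of Lemma~\ref{lem:prog}, each such piece is a power of $\pi$,
followed by one of three words $z[a^*..b^*]$, followed by a power of $\pi'$. In
case~(ii), the part of $z$ covered by the two intervals has period $|\pi|$. The
pieces are then prefixes of $\pi^\omega$ with lengths congruent modulo $|\pi|$,
so each is a power of $\pi$ followed by the shortest of them. In both cases the
powers have moderate length. By~\eqref{eq:power}, each power is a product of
few words of the form $\pi_i^{2^k}$ or $(\pi'_i)^{2^k}$ with $2^k\le M$.

So there are a set $S'\supseteq S$ of few nonempty words and a polynomially
bounded $K$ such that every piece is a product of at most $K$ members of $S'$.
Let $D$ be the set given by Lemma~\ref{lem:equal} for $S'$ and $(2m+3)K$ in
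place of $S$ and $m$. It has few members.

Let $\theta$ be faithful on $D$. If $x$ is a product of at most $(2m+3)K$
members of $S'$, let $\bar x$ be the product of their images. By
Lemma~\ref{lem:equal}, this depends only on the word $x$. In particular,
\begin{equation}\label{eq:pieces}
x=x_1\cdots x_k\ \text{ with pieces $x_i$ and $k\le 2m+3$}
\quad\Longrightarrow\quad \bar x=\bar x_1\cdots\bar x_k .
\end{equation}
Moreover $\bar\eps=\eps$, and if $x$ is nonempty then $\bar x$ begins with the
same letter as $x$.

\medskip\noindent\emph{Step 4: comparisons inside one word.}
A \emph{$j$-probe} is a tuple $(w,o,t,y)$ such that
\begin{itemize}
\item $w$ and $o$ are overlaps of weight at most $B_j$, $t$ is a chain, and
  $y\in S\cup\{\eps\}$;
\item $ot$ is a prefix of $w$, and $w$ is a prefix of $s_j$;
\item $w$ is not a prefix of $oty$.
\end{itemize}
The last condition says that the first component of $\cmp(w,oty)$ is a letter.
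The probe is \emph{good} if $\cmp(\bar w,\overline{oty})=\cmp(w,oty)$. We show
by induction on $j\ge1$ that all $j$-probes are good. Write $z=s_j$, $q=|ot|$
and $e=\lcp(w,oty)$. Then $q\le e<|w|$ and $e=q+\lcp(z[q..|z|],y)$.

We first prove the following statement, in which $w$ is allowed to have weight
up to $3B_j$.
\begin{quote}
$(*)$ If some chosen path $(o^*,t^*)$ for $z$ has $|o^*|\le e$ and
$q\le|o^*t^*|$, then $(w,o,t,y)$ is good.
\end{quote}

Suppose that this path has a cut in $[q,e]$, and let $a$ be the first such cut.
The word $z[q..a]$ is a prefix of $y$, and is a suffix of $o^*$ or of a member
of $t^*$. Its weight is at most $4B_j\le B$, so it is a light overlap. If
$y\ne\eps$, then (c) marks $e$ in $z$ and $e-q$ in $y$. If $y=\eps$, then $e=a$
is an anchor. Either way we have factorisations into pieces
\[
w=o\,t\cdot y[0..e-q]\cdot z[e..|w|],\qquad
oty=o\,t\cdot y[0..e-q]\cdot y[e-q..|y|].
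\]
The last piece on the left is nonempty. The last piece on the right is empty or
begins with a different letter. By~\eqref{eq:pieces} and the preservation of
first letters, the probe is good.

Suppose instead that no cut lies in $[q,e]$. Then the path has consecutive cuts
$a<q\le e<a'$, and $z[a..a']=s_i$ for some $i<j$. Let $q_1$ be the first cut of
$(o,t)$ that is at least $a$, and let $t'$ be the part of the chain $t$ after
that cut. Put
\[
b=\min(|w|,a'),\qquad o_1=z[a..q_1],\qquad w_1=z[a..b].
\]
Both words are prefixes of $s_i$. The word $o_1$ is a suffix of $o$ or of a
member of $t$, and $w_1$ is either $s_i$ or a suffix of $w$. So both are
overlaps, of weight at most $5B_j\le B_i$. Since $e<b$, the tuple
$(w_1,o_1,t',y)$ is an $i$-probe with $\cmp(w_1,o_1t'y)=\cmp(w,oty)$. It is
good by induction. Now apply~\eqref{eq:pieces} to
\[
w=z[0..a]\cdot w_1\cdot z[b..|w|],\qquad oty=z[0..a]\cdot o_1\,t'\,y .
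\]
The two rules for $\cmp$ show that $(w,o,t,y)$ is good. This proves~$(*)$.

Now take any $j$-probe, and a family $F$ containing $o$. Then $(o,t)$ is a path
for $z$ and $F$, so $q\le|o^+t^+|$. If $|o^+|\le e$, we are done by~$(*)$.

Assume therefore that $e<|o^+|$. If $w$ is longer than $o^+$, then
$(o^+,o,t,y)$ is a $j$-probe with the same value of $\cmp$. As $w$ is $o^+$
followed by a piece, it suffices to treat that probe. So we may assume that $w$
is a prefix of $o^+$. Since $|o|\le e<|o^+|$, the family $F$ has at least two
members. Let $p$ be their least period, which is then a period of $w$.

Write $w=or$, where $r$ is a piece by~(b), and put $w'=o^-r$. By
Lemma~\ref{lem:family}, $w'$ arises from $w$ by deleting a multiple of $p$
initial letters. So $w'$ is both a suffix and a prefix of $w$, and it is an
overlap of weight at most $3B_j$. The pair $(o^-,t)$ is a path, whence
$|o^-t|\le|o^-t^-|$. Thus $(*)$ applies to $(w',o^-,t,y)$ with the near path,
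and this tuple is good. By~\eqref{eq:pieces}, each of $(w',o^-,t,y)$ and
$(w,o,t,y)$ is good exactly when $\cmp(\bar r,\overline{ty})=\cmp(r,ty)$. This
finishes the induction.

\medskip\noindent\emph{Step 5: chains.}
Chains with the same concatenation are covered by~\eqref{eq:pieces}. Otherwise,
by symmetry, assume that $u$ has a letter after the longest common prefix of
$u$ and $u'$. Let $z=s_j$ be the member of $u$ containing that letter, and
write $u=u_1zu_2$. If $u'$ also has a letter there, write $u'=u_1'yu_2'$ in the
same way. Again by symmetry, assume that $y$ starts no earlier than $z$. If
$u'$ has ended, put $u_1'=u'$ and $y=u_2'=\eps$.

Write $u_1'=u_1\,o\,t$, where $o$ runs from the start of $z$ to the first cut
of $u'$ at or after that point, and $t$ consists of the remaining members of
$u_1'$. Then $o$ is an overlap of weight at most $2m\le B_j$, and $(z,o,t,y)$
is a $j$-probe with $\cmp(z,oty)=\cmp(u,u')$. By~\eqref{eq:pieces},
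\[
\theta(u)=\theta(u_1)\,\bar z\,\theta(u_2),\qquad
\theta(u')=\theta(u_1)\,\overline{oty}\,\theta(u_2').
\]
The probe is good. The first component of its comparison is a letter, and the
second is a letter unless $u_2'$ is empty. The two rules give
$\cmp(\theta(u),\theta(u'))=\cmp(u,u')$.
\end{proof}

\subsection{The monitoring problems}
\label{app:policies}

\begin{proof}[Proof of Lemma~\ref{lem:summary}]
Let $S$ consist of the letters of $\Sigma$ and the nonempty values of $\sigma$,
and take $D$ from Theorem~\ref{thm:words}. Introduce variables $Y_x,Z_x$ for
$x\in D$. Let $\Phi_1$ be the conjunction of
\[
\begin{array}{ll@{\qquad}ll}
Y_{xy}=Y_xY_y & (x,y,xy\in D), &
Y_x=aZ_x & (x\in D\text{ begins with the letter }a),\\
Y_a=a & (a\in\Sigma), & X=Y_{\sigma(X)} & (X\text{ an unknown}).
\end{array}
\]
Setting $Y_x=x$ gives a solution extending $\sigma$. Every solution defines a
faithful map on $D$ that fixes the letters. It therefore agrees with $\sigma$
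on $\cmp(U,V)$, for all concatenations $U,V$ of at most $m$ letters and
unknowns. This settles equality, prefix and lexicographic tests.

For suffix tests, perform the same construction on the reversed values, with
fresh auxiliary variables, and reverse both sides of every equation. Call the
result $\Phi_2$. Lastly, for each unknown $X$, each automaton in $\mathcal A$
and each pair of its states, let $L$ be the set of words leading from the first
state to the second. Include in $\Phi_3$ whichever of $X\in L$ and $X\notin L$
holds under $\sigma$. This fixes the transition relation of each unknown, and
so that of each concatenation. Take $\Phi=\Phi_1\land\Phi_2\land\Phi_3$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:eval}]
Evaluate a subformula at a session, under a binding of its free variables, by
recursion on the subformula. An interpreted atom is a test. An atom
$p(t_1,\dots,t_k)$ holds at $i$ if some $p(u_1,\dots,u_k)\in h_i$ passes all
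the tests $t_l=u_l$. A guarded quantifier loops over the $p$-events of $h_i$.
Several of these may coincide under $\sigma$, which does not affect a
conjunction. The temporal operators use at most two nested loops over sessions.
For $\countq x:\psi_1.\,\psi_2$, count the sessions $j\le i$ that satisfy
$\psi_1$, bind $x$ to the count, and evaluate $\psi_2$. Correctness follows by
induction on the formula. The recursion has depth at most $|\psi|$, and each
level stores a binding and a constant number of counters.
\end{proof}

\noindent\textbf{Theorem~\ref{thm:main}.}
\emph{If the interpreted symbols are in \textsc{pspace}, then potential
satisfiability and adherence for admissible policies are
\textsc{pspace}-complete.}

\begin{proof}
Hardness holds already without unknowns or interpreted symbols~\cite{bgt}.
Adherence to $\psi$ is the complement of potential satisfiability of
$\neg\psi$, which is also admissible. By Savitch's theorem it therefore
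suffices to decide potential satisfiability in nondeterministic polynomial
space. We guess three summaries and run the algorithm of Lemma~\ref{lem:eval}.
Ground tests are evaluated directly.

\emph{Integers.} Let the integer unknowns be $X_1,\dots,X_{d-1}$. Each integer
test depends only on the sign of some $c\cdot(X_1,\dots,X_{d-1},1)$, where
$\|c\|_1\le W$ for a single bound $W$ with polynomially many bits. Given
$\sigma$, apply Lemma~\ref{lem:cone} to
$x=(\sigma(X_1),\dots,\sigma(X_{d-1}),1)$, and put
\[
x'=\sum_i(\rho_i-\lceil\rho_i\rceil+1)\,r_i .
\]
This is an integer vector, since $x-x'$ is an integer combination of the $r_i$.
The new coefficients lie in $(0,1]$. So $\|x'\|_\infty\le dW^{d-1}$, and
$c\cdot x'$ has the sign of $c\cdot x$ for every short $c$. In particular, the
last coordinate of $x'$ is positive. It is at most $1$, since the last
coordinates of the $r_i$ are nonnegative and no coefficient has increased. Thus
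$x'$ describes a substitution with polynomially many bits that agrees with
$\sigma$ on all integer tests. The algorithm guesses a substitution within this
bound, and evaluates the integer tests under it.

\emph{Reals.} Multiply each real test by the product of the positive
denominators of its constants. The test then depends only on the sign of an
integer polynomial, whose degree and coefficient lengths are polynomially
bounded. Any one coefficient can be computed in polynomial space by recursion
on the term, summing over pairs of monomials at a product. Hence any bit of the
dense list of all these polynomials can be computed in polynomial space. We run
the algorithm of Fact~\ref{fact:real} on that list, recomputing input bits on
demand. It lists the realised sign vectors in polynomial space, and there are
at most exponentially many. We guess the index of one, and reject if it is out
of range. A real test is answered by recomputing the relevant entry of that
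vector.

\emph{Strings.} The arguments of string tests have at most $m$ letters and
unknowns, for a polynomially bounded $m$. Guess a string constraint $\Phi$
within the size bound of Lemma~\ref{lem:summary}, and reject unless it is
satisfiable. For distinct letters $a,b$, the condition $\cmp(U,V)=(a,b)$ is
expressed by $U=ZaZ'\land V=ZbZ''$ with fresh existential variables. The values
$(a,\bot)$, $(\bot,b)$ and $(\bot,\bot)$ are expressed by $U=VaZ$, $V=UbZ$ and
$U=V$. Suffix comparisons are symmetric, and $U\in L$ or $U\notin L$ is
expressed through a fresh variable equal to $U$. So for each string test
$\tau$, Fact~\ref{fact:string} decides in polynomial space whether $\Phi$ has a
solution satisfying $\tau$, and whether it has one falsifying $\tau$. If both
exist, reject. Otherwise return the value common to all solutions.

Suppose a run accepts. Form $\sigma$ from the guessed integers, a real point
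realising the guessed sign vector, and any solution of $\Phi$. No test mixes
unknowns of different types, so every oracle answer was correct for $\sigma$.
Hence $h\sigma\models\psi$. Conversely, suppose $h\sigma\models\psi$. Guess the
vector $x'$ above, the index of the sign vector of $\sigma$, and the constraint
of Lemma~\ref{lem:summary}. Every test is then answered as under $\sigma$, and
the run accepts.
\end{proof}

\noindent\textbf{Theorem~\ref{thm:factor}.}
\emph{If $|\Sigma|\ge3$ and $\mathit{factor}$ is allowed with an observed first
argument, then potential satisfiability is \textsc{nexptime}-hard for histories
with one session and one unknown.}

\begin{proof}
It is \textsc{nexptime}-complete to decide 3-colourability of a graph on
$\{0,1\}^k$ whose edge relation is given by a Boolean circuit~\cite{py}. Let
$0,1,\#$ be letters, and take the single session
$\{\mathit{bit}(0),\mathit{bit}(1),\mathit{log}(X)\}$. For $c\in\{00,01,10\}$
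let $\mathit{col}_c(\vec x)$ be $\mathit{factor}(\#\,c\,x_1\cdots x_k\,\#,\ z)$.
Let $\mathit{edge}(\vec x,\vec y,\vec g)$ be a quantifier-free formula of
polynomial size, saying that $\vec g$ lists the gate values of the circuit on
input $(\vec x,\vec y)$ and that the output is $1$. The policy is
\[
\forall z:\mathit{log}.\ \forall\vec x,\vec y,\vec g.\ \
\bigvee_c\mathit{col}_c(\vec x)\ \land\
\Bigl(\mathit{edge}(\vec x,\vec y,\vec g)\rightarrow
\bigwedge_c\neg\bigl(\mathit{col}_c(\vec x)\land\mathit{col}_c(\vec y)\bigr)\Bigr),
\]
where each variable in $\vec x,\vec y,\vec g$ has its own quantifier guarded by
$\mathit{bit}$, and is therefore observed.

If the policy holds for some value of $X$, give each vertex $\vec x$ any colour
$c$ for which $\mathit{col}_c(\vec x)$ holds. This colouring is proper.
Conversely, given a proper colouring, let $X$ be the concatenation of the
blocks $\#\,c\,\vec x\,\#$ over all vertices $\vec x$, with $c$ the colour of
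$\vec x$. A word of this form occurs in $X$ only if it is one of the blocks, so
the policy holds.
\end{proof}

\end{document}
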